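\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\hR}{\hat{R}}
\newcommand{\Rad}{\mathfrak{R}}

\title{A Short Proof of the Neyman--Pearson Transfer Bound\\
under Shifts in Both Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalan, Deng, Neugut and Kpotufe gave an adaptive procedure for Neyman--Pearson
classification when both class distributions differ between source and target,
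and bounded its Type-I and Type-II errors. We give a short proof of their
generalization theorem. One two-sided inclusion for the set of candidate
classifiers replaces a six-branch case analysis and an imported sensitivity
lemma. The only outside input is the textbook Rademacher bound. The constant in
the Type-II bound becomes explicit: it is $7+2C/\alpha$, where $C$ bounds the
loss and $\alpha$ is the Type-I level, and it drops to $3$ when a target optimum
meets the source constraint. The original statement calls this constant
universal. We show by example that in general it must grow like $1/\alpha$.
\end{abstract}

\section{Introduction}

When a classifier screens for a rare event, false alarms and missed detections
have different costs. Neyman--Pearson (NP) classification handles this by
capping the first kind of error (Type-I) at a level $\alpha$ and making the
second kind (Type-II) as small as possible. Data for the task of interest, the
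\emph{target}, are often scarce, so it is natural to borrow data from a related
\emph{source}. \citet{kalan2026} showed how to do so when both class
distributions may change. Their main theorem bounds each error of a two-stage
procedure by the better of a target rate and a source rate.

In this work, we give a simpler proof of that theorem. The difficulty is that
the first stage of the procedure selects a random set of classifiers, and this
set may miss both classifiers with which the output is to be compared: the
target optimum, and a \emph{pivot} that anchors the source rate. The original
proof follows the possibilities one at a time. It has two regimes, according to
whether a target optimum meets the source constraint, and three branches in each
regime, according to whether the pivot survives and whether two empirical sets
intersect. It also imports a lemma on the optimal Type-II error as a function of
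the level.

Our proof rests on two observations. First, the candidate set built from target
data lies between two deterministic sets: it contains every feasible classifier
of small excess error, and each of its members attains the target rate. This
takes a few lines and does not involve the source. Second, the theorem asserts a
minimum, so the source rate needs proof only when it is below the target rate.
In that situation the pivot itself has small excess error, and the first
observation shows that it survives. A missing pivot therefore never has to be
analyzed. The optimal-value function and the population optimizers at perturbed
levels are not needed either.

Two points in the printed statement need correction. The constant called
universal must depend on $\alpha$ in one of the two regimes, as the constant
produced by the original proof does. Also, an auxiliary classifier is defined in
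two inconsistent ways, and we take the definition that the original proof and
algorithm use. Proposition~\ref{prop:sharp} shows that the theorem is false if
either correction is omitted. Otherwise the procedure, the hypotheses, the
confidence level and the bounds are unchanged. The separate computational
guarantee of \citet{kalan2026} is not treated here.

\section{Related Work}

Finite-sample NP classification goes back to \citet{cannon2002} and
\citet{scott2005}. \citet{rigollet2011} treated convex surrogate losses with a
tightened empirical constraint, and bounded the loss in optimal Type-II error
caused by the tightening. Transfer with a shift in class $1$ alone was studied
by \citet{kalan2024} for the $0$-$1$ loss and by \citet{kalan2025} for surrogate
losses. The sensitivity lemma of \citet{kalan2026} is taken from the proof of
Theorem~2 in \citet{kalan2025}. The bound in that theorem, like the bound of
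\citet{rigollet2011}, carries a factor $1/\alpha$.

In balanced problems, \citet{hanneke2019} adapt to the quality of a source by
restricting attention to empirical near-minimizers on the target, and
\citet{hanneke2024} develop this idea through moduli of transfer and confidence
sets. Our two-sided inclusion is a constrained analogue of their confidence
sets. Its proof mixes an optimum with a strictly feasible point, a classical
device in convex programming \citep[see, e.g.,][]{robinson1975}.

The closest work is Appendix~B of \citet{kalan2026}, which is the only earlier
proof of the theorem that we know. We keep its elementary passages between
empirical and population errors, including the comparison used when the two
final sets are disjoint. What is new here is the reduction described above, the
explicit constants, and the counterexamples.

\section{Setup}

The setting is that of \citet{kalan2026}, with $R_{\varphi,\mu_{i,D}}$ shortened
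to $R_{i,D}$. Let $\cH$ be a class of measurable real functions on a space
$\mathcal{X}$. For each class $i\in\{0,1\}$ and domain $D\in\{S,T\}$, the learner
sees $n_{i,D}$ i.i.d.\ points from a distribution $\mu_{i,D}$.

\begin{definition}[Surrogate Loss and Errors]
A surrogate loss is a nondecreasing $L$-Lipschitz function
$\varphi:\R\to\R_+$ with $\varphi(0)=1$ and $\varphi(\pm h(x))\le C$ for all
$h\in\cH$ and $x\in\mathcal{X}$. The Type-I and Type-II errors in domain $D$ are
\[
R_{0,D}(h)=\E_{\mu_{0,D}}\,\varphi(h(X)),\qquad
R_{1,D}(h)=\E_{\mu_{1,D}}\,\varphi(-h(X)).
\]
Their sample averages are written $\hR_{0,D}(h)$ and $\hR_{1,D}(h)$.
\end{definition}

Put $\epsilon_{i,D}=\tilde C/\sqrt{n_{i,D}}$, with $\tilde C$ as in
Theorem~\ref{thm:main}. The population and empirical constraint sets at level $a$
are
\[
\cH_D(a)=\{h\in\cH: R_{0,D}(h)\le a\},\qquad
\hH_D(a)=\{h\in\cH:\hR_{0,D}(h)\le a+\epsilon_{0,D}\}.
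\]
Fix $\alpha\in(0,1]$. Let $T^*(\alpha)$ be the set of minimizers of $R_{1,T}$
over $\cH_T(\alpha)$, and let $h^*_{T,\alpha}$ be one of them. The signed excess
error and the excess error are
\[
e(h)=R_{1,T}(h)-R_{1,T}(h^*_{T,\alpha}),\qquad
\mathcal{E}_{1,T}(h)=\max\{0,e(h)\}.
\]
Thus $e\ge0$ on $\cH_T(\alpha)$. As in the original statement, it is understood
that the optimizers named in the definitions exist and that suprema of empirical
processes are measurable.

\section{Adaptive Transfer Learning Procedure}\label{sec:procedure}

We recall the procedure of \citet{kalan2026}. The source level needed to admit a
target optimum is
\[
\alpha_S=\inf\{a:\cH_S(a)\cap T^*(\alpha)\ne\emptyset\}.
\]
The first stage computes an empirical substitute for it. From the target data,
form a reference classifier and a candidate set:
\begin{align}
\hat r&\in\argmin\big\{\hR_{1,T}(h):h\in\cH,\
   \hR_{0,T}(h)\le\alpha-\epsilon_{0,T}\big\},\label{eq:ref}\\
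\hH^*_{\alpha,T}&=\big\{h\in\hH_T(\alpha):
   \hR_{1,T}(h)\le\hR_{1,T}(\hat r)+6\epsilon_{1,T}\big\}.\label{eq:cand}
\end{align}
Then raise the source level until some candidate is admitted:
\[
\hat\alpha_S=\inf\big\{a\in[\alpha,1]:\hH_S(a)\cap\hH^*_{\alpha,T}\ne\emptyset\big\},
\qquad
\hH'=\hH_S(\hat\alpha_S)\cap\hH^*_{\alpha,T}.
\]
The second stage collects the near-minimizers in each domain,
\[
\hH'_{1,D}=\Big\{h\in\hH':\hR_{1,D}(h)\le\inf_{\hH'}\hR_{1,D}+2\epsilon_{1,D}\Big\},
\qquad D\in\{S,T\},
\]
and applies the following rule.

\begin{center}
\fbox{\parbox{0.9\textwidth}{Return any $\hat h\in\hH'_{1,S}\cap\hH'_{1,T}$. If
there is none, return a minimizer $\hat h$ of $\hR_{1,T}$ over $\hH'$.}}
\end{center}

\noindent
The theorem concerns any hypothesis so returned. Whenever there is one, we have
$\hat\alpha_S\in[\alpha,1]$, $\hat h\in\hH'_{1,T}\subseteq\hH'$ and
$\hH'_{1,S}\ne\emptyset$.

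\begin{remark}\label{rem:ref}
The classifier $\hat r$ is called $\hat h^*_{T,\alpha-\epsilon_{0,T}}$ by
\citet{kalan2026}. The constraint in \eqref{eq:ref} is the one they write as
$g^-_{0,T}\le0$ in Section~5.2 and use in Appendix~B. Their Section~4 instead
writes $h\in\hH_T(\alpha-\epsilon_{0,T})$, which literally means
$\hR_{0,T}(h)\le\alpha$. The theorem fails under that reading; see
Proposition~\ref{prop:sharp}(b).
\end{remark}

\section{Main Results}

\subsection{Generalization Error Bounds}

\begin{definition}[Rademacher Complexity]
For a class $\mathcal{F}$ of real functions, let
$\Rad_n(\mathcal{F})=\E\sup_{f\in\mathcal{F}}\frac1n\sum_{j=1}^n\sigma_jf(X_j)$,
where the $X_j$ are i.i.d.\ and the $\sigma_j$ are independent uniform signs.
\end{definition}

\begin{assumption}[Class Complexity]\label{ass:rad}
Under each $\mu_{i,D}$, we have $\Rad_n(\cH)\le B_{\cH}/\sqrt n$.
\end{assumption}

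\begin{assumption}[Class Convexity]\label{ass:convex}
Convex combinations of members of $\cH$ belong to $\cH$.
\end{assumption}

The \emph{pivot} $g$, written $h^*_{S,T,\alpha}$ in the original, minimizes
$R_{1,S}$ over $\cH_S(\alpha)\cap\cH_T(\alpha)$, with ties broken toward the
largest $R_{1,T}$.

\begin{definition}[Transfer Moduli]\label{def:moduli}
For $u\ge0$, let
\begin{align*}
\phi_0^{S\to T}(u)&=\sup\{R_{0,T}(h):h\in\cH,\ R_{0,S}(h)\le u\},\\
\phi_1^{S\to T}(u)&=\sup\{R_{1,T}(h)-R_{1,T}(g):h\in\cH,\
   R_{1,S}(h)-R_{1,S}(g)\le u\}.
\end{align*}
\end{definition}

The source rate for the Type-II error is
\[
M=R_{1,T}(g)-R_{1,T}(h^*_{T,\alpha})+\phi_1^{S\to T}(4\epsilon_{1,S}).
\]
We can now state Theorem~1 of \citet{kalan2026} with its constant made explicit.
The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rad} and~\ref{ass:convex} hold and let $\varphi$ be
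convex. Fix $\delta\in(0,1)$ and set
$\tilde C=8B_{\cH}L+2C\sqrt{2\log(2/\delta)}$. Suppose that
$n_{0,T}\ge n_{1,T}$, $\cH_T(\alpha/8)\ne\emptyset$ and
$\epsilon_{0,T}\le7\alpha/16$. With probability at least $1-4\delta$, every
output $\hat h$ of the procedure in Section~\ref{sec:procedure} satisfies
\begin{gather}
\mathcal{E}_{1,T}(\hat h)\le c\cdot\min\{\epsilon_{1,T},\,M\},\label{eq:II}\\
R_{0,T}(\hat h)\le\min\big\{\alpha+2\epsilon_{0,T},\
   \phi_0^{S\to T}(\hat\alpha_S+2\epsilon_{0,S})\big\},\label{eq:I}\\
\alpha\le\hat\alpha_S\le\max\{\alpha,\alpha_S\},\label{eq:level}
\end{gather}
with $c=7+2C/\alpha$. If $\alpha\ge\alpha_S$, one can take $c=3$.
\end{theorem}

By \eqref{eq:level}, $\hat\alpha_S=\alpha$ when $\alpha\ge\alpha_S$, and
$\hat\alpha_S\le\alpha_S$ when $\alpha<\alpha_S$. Hence \eqref{eq:I} and
\eqref{eq:level} contain both cases of the original Type-I bound, as well as its
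claim about $\hat\alpha_S$.

\begin{remark}\label{rem:refine}
The factor $C/\alpha$ is needed only in front of $\epsilon_{0,T}$. Even without
the condition $n_{0,T}\ge n_{1,T}$, on the same event we have
\[
\mathcal{E}_{1,T}(\hat h)\le
\min\Big\{7\epsilon_{1,T}+\frac{2C}{\alpha}\,\epsilon_{0,T},\ \frac65M\Big\}.
\]
In particular, $c=9$ works in both regimes once
$n_{0,T}\ge(C/\alpha)^2n_{1,T}$. This is proved at the end of
Appendix~\ref{app:main}.
\end{remark}

\subsection{Necessity of the Two Corrections}

The next result, proved in Appendix~\ref{app:sharp}, is not used in the proof of
Theorem~\ref{thm:main}. It shows that our two departures from the printed
statement are forced.

\begin{proposition}\label{prop:sharp}
There are a convex loss and a convex class with $L=B_{\cH}=1$ and $C=2$ for which
the following hold at $\delta=1/16$.
\begin{enumerate}
\item[(a)] For every $\alpha\le1/4$, there is an instance meeting the hypotheses
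of Theorem~\ref{thm:main} in which
$\mathcal{E}_{1,T}(\hat h)=\big(6+\frac1{2\alpha}\big)\epsilon_{1,T}$ almost
surely. So no numerical constant $c$ makes \eqref{eq:II} true in general, and the
order $1/\alpha$ is exact.
\item[(b)] If the constraint in \eqref{eq:ref} is replaced by
$\hR_{0,T}(h)\le\alpha$, there is an instance meeting the hypotheses, with
$\alpha_S=\alpha$, in which the claimed bound
$R_{0,T}(\hat h)\le\phi_0^{S\to T}(\alpha+2\epsilon_{0,S})$ fails with
probability greater than $4\delta$.
\end{enumerate}
\end{proposition}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma is standard uniform convergence. Everything after it is
deterministic.

\begin{lemma}\label{lem:conc}
With probability at least $1-4\delta$,
\begin{equation}\label{eq:conc}
|\hR_{i,D}(h)-R_{i,D}(h)|\le\epsilon_{i,D}/2
\qquad\text{for all } h\in\cH,\ i\in\{0,1\},\ D\in\{S,T\}.
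\end{equation}
\end{lemma}

\begin{proof}
We use two textbook facts \citep[Theorem~3.3 and Lemma~5.7]{mohri2018}. For a
class $\mathcal{F}$ of $[0,1]$-valued functions, with probability at least
$1-\eta$, every $f\in\mathcal{F}$ satisfies
$\E f\le\frac1n\sum_jf(X_j)+2\Rad_n(\mathcal{F})+\sqrt{\log(1/\eta)/(2n)}$.
Also, $\Rad_n(\psi\circ\cH)\le\ell\,\Rad_n(\cH)$ for every $\ell$-Lipschitz
$\psi:\R\to\R$. For each pair $(i,D)$, apply these with $\eta=\delta/2$ to
$\psi(z)=\varphi((-1)^iz)/C$ and to $1-\psi$. This bounds the deviation by
$\big(2B_{\cH}L+C\sqrt{\log(2/\delta)/2}\big)/\sqrt{n_{i,D}}=\epsilon_{i,D}/4$.
A union bound over the eight events finishes the proof.
\end{proof}

From now on assume \eqref{eq:conc}, and write $\epsilon=\epsilon_{1,T}$. We use
two immediate consequences without comment. For every level $a$, we have
$\cH_D(a)\subseteq\hH_D(a)\subseteq\cH_D(a+2\epsilon_{0,D})$. A difference
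$R_{i,D}(h)-R_{i,D}(h')$ is within $\epsilon_{i,D}$ of its empirical version.

\begin{lemma}[Two-Sided Inclusion]\label{lem:incl}
\[
\{h\in\cH_T(\alpha):e(h)\le5\epsilon\}
\ \subseteq\ \hH^*_{\alpha,T}\ \subseteq\
\{h\in\cH:e(h)\le7\epsilon+2C\epsilon_{0,T}/\alpha\}.
\]
\end{lemma}

\begin{proof}
The constraint in \eqref{eq:ref} gives $\hat r\in\cH_T(\alpha)$, so
$e(\hat r)\ge0$. Any $h$ in the left-hand set lies in $\hH_T(\alpha)$ and
satisfies
$\hR_{1,T}(h)-\hR_{1,T}(\hat r)\le e(h)-e(\hat r)+\epsilon\le6\epsilon$.
This is the first inclusion.

For the second, take $f\in\cH_T(\alpha/8)$, put
$\theta=2\epsilon_{0,T}/\alpha\le7/8$, and let
$m=(1-\theta)h^*_{T,\alpha}+\theta f\in\cH$. Since $\varphi$ is convex,
\[
R_{0,T}(m)\le\alpha-\tfrac78\alpha\theta=\alpha-\tfrac74\epsilon_{0,T},
\qquad e(m)\le\theta e(f)\le\theta C .
\]
So $m$ is feasible in \eqref{eq:ref}, and $\hR_{1,T}(\hat r)\le\hR_{1,T}(m)$.
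Every $h\in\hH^*_{\alpha,T}$ therefore has
$\hR_{1,T}(h)\le\hR_{1,T}(m)+6\epsilon$, whence $e(h)\le\theta C+7\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Type-I error.} Since $\hat h\in\hH_T(\alpha)\cap\hH_S(\hat\alpha_S)$, we
have $R_{0,T}(\hat h)\le\alpha+2\epsilon_{0,T}$ and
$R_{0,S}(\hat h)\le\hat\alpha_S+2\epsilon_{0,S}$, which give \eqref{eq:I}. Let
$a=\max\{\alpha,\alpha_S\}$, and choose $h^*\in T^*(\alpha)$ with
$R_{0,S}(h^*)\le a+\epsilon_{0,S}/2$. Then $h^*\in\hH_S(a)$, and
$h^*\in\hH^*_{\alpha,T}$ by the first inclusion. Hence $\hat\alpha_S\le a$ (this
is automatic if $a>1$), which proves \eqref{eq:level}.

\smallskip
\emph{Target rate.} The second inclusion and $\epsilon_{0,T}\le\epsilon$ give
$e(\hat h)\le(7+2C/\alpha)\epsilon$. If $\alpha\ge\alpha_S$, then
$a=\hat\alpha_S$, so $h^*\in\hH'$, and $\hat h\in\hH'_{1,T}$ improves the bound
to $e(\hat h)\le e(h^*)+3\epsilon=3\epsilon$.

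\smallskip
\emph{Source rate.} If $M\ge\epsilon$, the target rate is already \eqref{eq:II}.
So assume $M<\epsilon$. Taking $h=g$ in Definition~\ref{def:moduli} shows that
$0\le e(g)\le M<\epsilon$. The first inclusion now puts $g$ in
$\hH^*_{\alpha,T}$. As $g\in\cH_S(\alpha)\subseteq\hH_S(\hat\alpha_S)$, we get
$g\in\hH'$. Thus every $w\in\hH'_{1,S}$ has
$R_{1,S}(w)-R_{1,S}(g)\le3\epsilon_{1,S}$, and so
\[
e(w)\le e(g)+\phi_1^{S\to T}(4\epsilon_{1,S})=M .
\]
If $\hat h$ is such a $w$, we are done. If not, then $\hat h$ minimizes
$\hR_{1,T}$ over $\hH'$ and any such $w$ lies outside $\hH'_{1,T}$. This means
$\hR_{1,T}(\hat h)<\hR_{1,T}(w)-2\epsilon$, so $e(\hat h)<e(w)\le M$. This proves
\eqref{eq:II}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:refine}]
The first term is Lemma~\ref{lem:incl}, which does not use
$n_{0,T}\ge n_{1,T}$. The argument above gives $e(\hat h)\le M$ whenever
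$g\in\hH'$. If $g\notin\hH'$, then $g$ violates the inequality in
\eqref{eq:cand}, which $\hat h$ satisfies. So $e(\hat h)\le e(g)+\epsilon$, while
$e(g)>5\epsilon$ by the first inclusion. Therefore
$e(\hat h)\le\frac65e(g)\le\frac65M$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take $\mathcal{X}=[0,1]$, the hinge loss $\varphi(z)=\max\{0,1+z\}$, and the
convex class of functions $h_t(x)=tx-1$ with $t\in[0,1]$. Then
$\varphi(h_t(x))=tx$ and $\varphi(-h_t(x))=2-tx$, so $L=1$ and $C=2$. Also
$\Rad_n(\cH)\le\E|\frac1n\sum_j\sigma_jX_j|\le n^{-1/2}$, so we may take
$B_{\cH}=1$. With $\delta=1/16$, the quantity $\tilde C$ is a fixed number.

In both parts, the class-$1$ distributions are the point mass at $1$, and
$\mu_{0,T}$ has mean $2\alpha$. Hence
\[
\hR_{1,D}(h_t)=R_{1,D}(h_t)=2-t,\qquad R_{0,T}(h_t)=2\alpha t,\qquad
T^*(\alpha)=\{h_{1/2}\},\qquad h_0\in\cH_T(\alpha/8).
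\]
All errors are affine in $t\in[0,1]$ and $\hR_{0,S}\le1$, so the required
optimizers exist and the procedure returns an output.

\paragraph{Part (a).}
Let $\mu_{0,T}$ and $\mu_{0,S}$ be the point masses at $2\alpha$ and at $1$, so
that empirical and population errors agree. Take the four sample sizes equal, and
so large that the common tolerance satisfies $\epsilon\le\alpha/16$. Then
$\hat r=h_{1/2-\epsilon/(2\alpha)}$, and the smallest parameter in
$\hH^*_{\alpha,T}$ is
\[
s=\frac12-\frac{\epsilon}{2\alpha}-6\epsilon\ \ge\ \frac38\ >\ \alpha+\epsilon .
\]
Since $\hH_S(a)=\{h_t:t\le a+\epsilon\}$, we get $\hat\alpha_S=s-\epsilon$ and
$\hH'=\{h_s\}$. The output is $h_s$, and its excess error is
$\frac12-s=\big(6+\frac1{2\alpha}\big)\epsilon$.

\paragraph{Part (b).}
Let $\alpha\le1/4$ and $\mu_{0,S}=\mu_{0,T}=\mathrm{Bernoulli}(2\alpha)$. Take
$n_{0,S}=n^2$ and the other three sample sizes equal to $n$. The hypotheses hold
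for large $n$. Here $\alpha_S=\alpha$ and $\phi_0^{S\to T}(u)\le u$, so for
$\hat h=h_{\hat t}$ the claimed bound would imply
\begin{equation}\label{eq:claim}
\hat t\le\frac12+\frac{\tilde C}{\alpha n}.
\end{equation}
Let $\bar X$ be the mean of the target class-$0$ sample. Under the altered
constraint, $\hat r$ has parameter $t_n=\min\{1,\alpha/\bar X\}$, and
\eqref{eq:cand} forces $\hat t\ge t_n-6\tilde C/\sqrt n$. By the central limit
theorem and the delta method, $\sqrt n\,(t_n-\frac12)$ converges in law to a
centered Gaussian $Z_\alpha$ of variance $(1-2\alpha)/(8\alpha)$. Therefore
\[
\liminf_{n\to\infty}\ \Pr\big(\text{\eqref{eq:claim} fails}\big)
\ \ge\ \Pr(Z_\alpha>6\tilde C).
\]
The right side tends to $1/2$ as $\alpha\to0$. For small $\alpha$ and large $n$,
the failure probability thus exceeds $1/4=4\delta$. \qed

\end{document}
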